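# Optimal Delay in Spatial Queues with State-Dependent Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ unit-rate exponential servers, each fed by Poisson arrivals of rate $1-\varepsilon$. An arriving customer may shift once, with probability at most $p$, to a neighbour drawn from a fixed symmetric kernel. For bounded-degree networks that resemble a $d$-dimensional box, and for $\varepsilon\le p/2$, we determine the least possible mean queue length up to constant factors, uniformly in $N$, $\varepsilon$ and $p$. For $p=1$ and large $N$ its order is $\varepsilon^{-1/2}$ on a line, $\log^2(1/\varepsilon)$ in the plane, and $\log(1/\varepsilon)$ for $d\ge3$. This order is attained by a rule that observes only the queue at which the customer arrives. The lower bound holds even when the decision to shift uses the history of the whole network. On these networks we also give a parameter-free rule that is optimal up to a factor polylogarithmic in the optimum. Finally, we treat uniformly distributed servers with $k$ nearest neighbours, for fixed $k$ and, when $d\ge2$, for $k\ge C\log N$.

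## 1 Introduction

A single queue at load $1-\varepsilon$ holds about $1/\varepsilon$ customers. In a large pool of servers this can be reduced to order $\log(1/\varepsilon)$ by letting each customer compare two random queues [18, 22]. When the servers are spread over a region, such comparisons may be unavailable. A driver who reaches a crowded charging station sees the line there and no other, and must either stay or try a nearby station. This work asks how much can be gained from that decision alone, and how the answer depends on the ambient space.

Much of the theory of load balancing on graphs concerns degrees that grow with the system, so that a mean-field description applies [19, 21]. Heavy-traffic limits with neighbour comparisons and a fixed number of servers are studied in [15]. Forwarding a job to an unobserved server goes back at least to [11], where there is no spatial constraint. Blind moves on a graph are analysed in [16] for a fixed population of users.

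A related line of work places each of a stream of balls at one end of a random edge of a graph. Rules with global information keep the loads on a cycle within a polylogarithmic gap [3], whereas monotone rules that compare the two endpoints have a gap of order at least $\sqrt N$ [20]. Those models have no departures, and the rule knows both candidate destinations. In our setting the destination is random, and global information turns out to be worth only a constant factor.

The closest work, and our starting point, is that of Vinay Kumar and Leskelä [23]. They introduced nearest neighbour shift (NNS) strategies and found the fraction of overloaded servers when the shift probability is constant. They left open the stability and steady state under shift probabilities that depend on the observed queue, and asked how the ambient space affects performance.

We answer these questions for mean queue length when the choice of neighbour is symmetric. Every nondecreasing shift probability is then stable at all loads below one. On a large $d$-dimensional network the optimal mean queue length has order $\varepsilon^{-1/2}$, $\log^2(1/\varepsilon)$ or $\log(1/\varepsilon)$, according as $d=1$, $d=2$ or $d\ge3$. Thus from dimension three on, a blind shift to one of boundedly many neighbours matches the order achieved by two unrestricted choices. To our knowledge these orders are new in every dimension.

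The following heuristic explains the answer. If a customer who sees $q$ others shifts with probability $q/M$, the queues follow a discrete stochastic heat equation and fluctuate like $\sqrt M$ times a Gaussian free field. These fluctuations must fit in $[0,M]$ over regions of diameter about $\varepsilon^{-1/2}$. So $M$ should be the squared maximum of the free field on such a region.

Linear response rules of this kind appear in [1] and [20, Section 8] over bounded time horizons. Our upper bound must also control empty and saturated queues in steady state. The lower bound must exclude every nonlinear and nonlocal rule, which we do with a positive random solution of the heat equation built one scale at a time. That construction borrows from Riesz products [24] and from multiscale lower bounds for matching [17].

Section 2 gives the model and the results, and Section 3 the background. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats uniformly distributed servers, and Section 7 lists open questions.

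## 2 System model and main results

### 2.1 Model description

There are $N\ge2$ servers with infinite buffers, initially empty. Customers arrive at each server as a Poisson process of rate $\lambda=1-\varepsilon$, where $0<\varepsilon\le1/2$. Server $x$ has a rate-one Poisson clock $S_x$, and at each ring a customer departs if one is present. All these processes are independent. Write $Q_x$ for the number of customers at $x$, and put $|Q|=\sum_xQ_x$ and $I_x=\mathbf 1\{Q_x=0\}$.

A *network* is a symmetric irreducible stochastic matrix $P$ indexed by the servers. Put $L=\mathrm{Id}-P$ and $h_u(x,y)=(e^{-uL})_{xy}$.

**Definition 2.1.** A *strategy with shift rate at most $p$*, where $0<p\le1$, is a predictable process $\mathbf p(t)=(p_x(t))$ with values in $[0,p]^N$. It may depend on the whole past and on independent randomness. A customer arriving at $x$ at time $t$ joins queue $x$ with probability $1-p_x(t)$. Otherwise the customer immediately joins a queue drawn afresh from $P(x,\cdot)$. The *local rule* given by $g:\mathbb Z_+\to[0,1]$ is the strategy $p_x(t)=g(Q_x(t-))$.

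A strategy decides whether to shift but does not choose the destination. In particular, join-the-shortest-queue is outside this class. The *mean queue length* is
$$m=\limsup_{T\to\infty}\frac1{NT}\int_0^T\mathbb E|Q(t)|\,dt .$$
We write $m(g)$ for its value under a local rule, and $m^*(p)$ for its infimum over all strategies with shift rate at most $p$. A constant shift probability gives independent M/M/1 queues, so that $m=\lambda/\varepsilon$.

Let $\mathcal D$ denote drift, so that $X_t-\int_0^t\mathcal DX$ is a martingale. The effective arrival rate at $x$ is $\lambda(1-(L\mathbf p)_x)$, and hence
$$\mathcal DQ=-\lambda L\mathbf p-\varepsilon\mathbf 1+I. \tag{1}$$

**Definition 2.2.** Join $x\ne y$ by an edge if $P_{xy}>0$, and let $\operatorname{dist}$ be the graph distance. The network is *$d$-dimensional with constant $K$* if $P_{xy}\ge1/K$ on edges and there is a map $\iota$ from the servers to $[0,N^{1/d}]^d$ such that every point of this cube is within distance $K$ of the image, and
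$$K^{-1}\operatorname{dist}(x,y)\le|\iota(x)-\iota(y)|\le K\operatorname{dist}(x,y).$$

Two examples are the following.

- **A highway.** Place the servers anywhere on a line and shift to the next server on the left or right with probability $1/2$ each, staying put if there is none. This is the symmetric left-right strategy of [23]. Take $\iota$ to be the rank.
- **Well-spread servers.** The *mutual $k$-NN kernel* has $P_{xy}=1/k$ when each of $x,y$ is among the $k$ nearest neighbours of the other, with the remaining mass on the diagonal. Suppose that servers in $[0,1]^d$ are $aN^{-1/d}$-separated and $a'N^{-1/d}$-dense. For fixed $k\ge k_0(a,a',d)$, a packing argument shows that servers within distance $3a'N^{-1/d}$ are joined, while all edges have length $O(N^{-1/d})$. Take $\iota$ to be $N^{1/d}$ times the location.

Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and $K$. In statements about arbitrary networks they are absolute.

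### 2.2 Main results for general dimension

Put
$$f_1(\delta)=\delta^{-1/2},\qquad f_2(\delta)=\log^2(1/\delta),\qquad f_d(\delta)=\log(1/\delta)\quad(d\ge3).$$
A *ramp* is a local rule of the form $g(q)=p\min\{q/M,1\}$.

**Theorem 2.1.** *On a $d$-dimensional network, for all $0<p\le1$ and $0<\varepsilon\le p/2$,*
$$m^*(p)\asymp\frac1p\,f_d\Big(\frac\varepsilon p\Big)+\frac1{N\varepsilon}.$$
*The upper bound is attained by a ramp whose length $M$ is a sufficiently large constant times the right side, rounded up.*

The ramp is tuned to the system, but little is lost without tuning. Define $g_*(0)=0$ and $g_*(2^i)=i/(i+1)$ for $i\ge0$, and interpolate linearly.

**Theorem 2.2.** *On a $d$-dimensional network, for all $0<\varepsilon\le1/2$,*
$$m(g_*)\le C\,m^*(1)\log^3\big(2+m^*(1)\big).$$

For an arbitrary network we have a bound in terms of the Green function. From now on $\delta=\varepsilon/p$, and
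$$\Gamma=1+\max_x\int_0^\infty e^{-\delta u}\Big(h_u(x,x)-\frac1N\Big)du .$$

**Theorem 2.3.** *On any network, every nondecreasing local rule is stable and has $m(g)\le\lambda/\varepsilon$. If $\delta\le1/2$, then*
$$c\Big(\frac{\log(1/\delta)}p+\frac1{N\varepsilon}\Big)\le m^*(p)\le C\Big(\frac{\Gamma\log(1/\delta)}p+\frac1{N\varepsilon}\Big),$$
*and a ramp attains the upper bound.*

### 2.3 Main results for uniformly distributed servers

In [23] the servers are independent and uniform in $[0,1]^d$. For $d=1$, Theorem 2.1 covers symmetric left-right shifts for every realization. For $k$ nearest neighbours we have the following.

**Theorem 2.4.** *Let the servers be independent and uniform in $[0,1]^d$. Each statement below holds with probability tending to one as $N\to\infty$.*

*(i) Fix $d,k\ge1$. For all $\varepsilon\le1/2$, every policy that assigns each arrival to its own server or to one of that server's $k$ nearest neighbours has $m\ge c_{d,k}/\varepsilon$.*

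*(ii) Let $d\ge2$ and $C_d\log N\le k<N$, with $C_d$ sufficiently large. For the mutual $k$-NN kernel and all $\varepsilon\le p/2$,*
$$m^*(p)\asymp\frac1p\log\frac p\varepsilon+\frac1{N\varepsilon}.$$
*The constants depend only on $d$, and a ramp attains the upper bound.*

## 3 Heat kernels and martingales

### 3.1 Standard facts

Let $V(u)=\min\{u^{d/2},N\}$. In a $d$-dimensional network, a ball of radius $r\ge1$ contains at most $Cr^d$ servers.

**Fact 1.** On a $d$-dimensional network there is $\gamma=\gamma(d,K)\in(0,1/2]$ such that, for $u\ge1$,
$$h_u(x,y)\le\frac C{V(u)}e^{-c\operatorname{dist}(x,y)/\sqrt u},\qquad |h_u(x,y)-h_u(x',y)|\le\frac C{V(u)}\Big(\frac{\operatorname{dist}(x,x')}{\sqrt u}\Big)^\gamma .$$

With $u^{d/2}$ in place of $V(u)$, these are standard for bounded-degree graphs roughly isometric to $\mathbb Z^d$ whose conductances are bounded above and below [4, 8, 9]. There the second bound also carries the exponential factor when $\operatorname{dist}(x,x')\le\sqrt u$. To pass to our finite graph, tile $\mathbb R^d$ by reflections of the cube, and join each vertex within distance $K$ of a face to its mirror image at rate one. The resulting graph is of the above kind and its continuous-time walk projects to ours. Summing over the copies of $y$ gives Fact 1.

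**Fact 2** (Harris [14]). Consider a monotone continuous-time Markov chain on a finite partially ordered set, all of whose jumps are between comparable states. Started from a fixed state, its law at any time makes increasing functions nonnegatively correlated.

**Fact 3** (Bernstein and Burkholder–Rosenthal inequalities [13, 5]). Let a martingale $Z$ start at zero, have jumps of size at most $j$, and have predictable quadratic variation at most $v$. Then
$$\mathbb P(|Z_t|>a)\le2e^{-a^2/(2v+2ja)},\qquad\mathbb E\sup_t|Z_t|^8\le C(v^4+j^8).$$

### 3.2 Derivatives of the heat kernel

**Lemma 3.1.** *On a $d$-dimensional network, the following hold for integers $1\le R\le7$ and $u\ge1$.*

*(a) Both bounds of Fact 1 hold for $u^RL^Rh_u$ in absolute value.*

*(b) There is $c_0\in(0,1/2]$ such that $\|L^Rh_u(\cdot,y)\|_2^2\asymp u^{-2R-d/2}$ when $u\le2c_0^2N^{2/d}$.*

*(c) $h_u(x,x)-1/N\le Cu^{-d/2}$.*

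*Proof.* (a) For each fixed $n$, the spectral theorem gives
$$|L^nh_u(x,y)|\le\|L^ne^{-uL/2}\|\sqrt{h_{u/2}(x,x)h_{u/2}(y,y)}\le Cu^{-n}/V(u).$$
Apply the Landau–Kolmogorov inequality
$$u^R\|F^{(R)}\|_\infty\le C\|F\|_\infty^{1/2}\big(\|F\|_\infty+u^{2R}\|F^{(2R)}\|_\infty\big)^{1/2}$$
on $[u,2u]$ to $F(t)=h_t(x,y)$. This gives the first bound, and hence $\|L^Rh_u(\cdot,y)\|_1\le Cu^{-R}$. For $u\ge2$ the second bound follows from $L^Rh_u=e^{-uL/2}L^Rh_{u/2}$ and Fact 1. For $u<2$ it follows from the first bound.

(b) The upper bound follows from (a). Half of the mass of $h_u(\cdot,y)$ lies within distance $C\sqrt u$ of $y$, so Cauchy–Schwarz gives $h_{2u}(y,y)\asymp u^{-d/2}$. For a large constant $C_1$, therefore, $h_{2u}(y,y)-h_{C_1u}(y,y)\ge cu^{-d/2}$ whenever $C_1u\le N^{2/d}$.

Let $\nu$ be the spectral measure of $L$ at $y$. Since $e^{-2u\xi}-e^{-C_1u\xi}\le C_1u\xi e^{-2u\xi}$, the variable $u\xi$ has mean at least $c$ under the probability measure proportional to $e^{-2u\xi}\nu(d\xi)$. By Jensen's inequality, $\int(u\xi)^{2R}e^{-2u\xi}\nu(d\xi)\ge cu^{-d/2}$, as required.

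(c) At time $u_0=CN^{2/d}$ with $C$ large, averaging the second bound of Fact 1 over $x'$ gives $|h_{u_0}(x,y)-1/N|\le1/(2N)$. So $e^{-u_0L}$ has norm at most $1/2$ on vectors of sum zero. Thus $h_u(x,x)-1/N\le CN^{-1}2^{-u/u_0}$ for $u\ge u_0$. Fact 1 covers $u\le u_0$. ∎

By (c), $\Gamma\log(1/\delta)\le Cf_d(\delta)$ when $d\ge2$ and $\delta\le1/2$.

## 4 Proofs of the upper bounds

Throughout this section $g:\mathbb Z_+\to[0,1]$ is nondecreasing, and functions act on vectors coordinatewise. Say that $g$ has an *$(M,p)$-window* if it is affine on $[q_0,q_0+M]$ and rises there by $p$, where $M$ is a positive integer and $q_0\in\{0,M\}$.

**Proposition 4.1.** *Let $\delta\le1/2$. Take $M_0=p^{-1}\Gamma\log(1/\delta)+(N\varepsilon)^{-1}$ on an arbitrary network, or $M_0=p^{-1}\delta^{-1/2}+(N\varepsilon)^{-1}$ on a one-dimensional network. Let $g$ have an $(M,p)$-window. For a sufficiently large constant $C_2$, we have $m(g)\le CM$ in either of the following cases:*

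*(i) $g$ is the ramp $p\min\{q/M,1\}$ and $M\ge C_2M_0$;*

*(ii) $M\ge C_2M_0\log(2/p)$.*

### 4.1 Stability and an auxiliary system

Let $\hat Q_x$ be the point of the window closest to $Q_x$. Put
$$U=\hat Q-q_0-M/2,\qquad r=g(Q)-g(\hat Q),\qquad A=\lambda pL+2\varepsilon\,\mathrm{Id},\qquad G=A^{-1}.$$
Then $|U_x|\le M/2$ and $|r_x|\le1$, and $r=0$ for the ramp. The matrix $\hat P=2\varepsilon G$ is symmetric and stochastic, and $\lambda pGL=\mathrm{Id}-\hat P$.

In the *auxiliary system*, additional customers join queue $x$ at rate $\varepsilon(1-2U_x/M)\in[0,2\varepsilon]$. Each coordinate then jumps at total rate at most $3$, and (1) becomes
$$\mathcal DQ=-AU/M-\lambda Lr+I. \tag{2}$$

For a symmetric stochastic matrix $P'$ and nondecreasing functions $F_1,F_2$, we will use
$$\langle F_1(Q),(\mathrm{Id}-P')F_2(Q)\rangle=\tfrac12\sum_{x,y}P'_{xy}\big(F_1(Q_x)-F_1(Q_y)\big)\big(F_2(Q_x)-F_2(Q_y)\big)\ge0. \tag{3}$$

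**Lemma 4.2.** *For any nondecreasing $g$, the original system has a unique stationary law, this law has an exponential moment, and $m(g)\le\lambda/\varepsilon$. If $g$ has a window, the auxiliary system also has a unique stationary law with an exponential moment. Under that law, $m(g)\le\mathbb E|Q|/N$ and $\operatorname{Cov}(Q_x,I_y)\le0$ for all $x,y$.*

*Proof.* Let $\mathcal V=\sum_xe^{\vartheta Q_x}$ with $\vartheta=\varepsilon/6$. Additional arrivals occur only when $Q_x<2M$. In either system, (3) and $e^{\pm\vartheta}-1\le\pm\vartheta+\vartheta^2$ give
$$\mathcal D\mathcal V\le(-\vartheta\varepsilon+3\vartheta^2)\mathcal V+\text{const}=-\tfrac12\vartheta\varepsilon\mathcal V+\text{const},$$
where the constant does not depend on the state. The empty state is accessible from every state, so Foster's criterion gives the stationary laws and their moments.

In the stationary original system the mean total jump rate is $2\lambda N$. Hence (1) and (3) give $0=\mathbb E\mathcal D\sum_xQ_x^2\le-2\varepsilon\mathbb E|Q|+2\lambda N$.

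In both systems the rate of increase of $Q_x$ is nondecreasing in the other coordinates, and the rate of decrease depends only on $Q_x$. Coupling the jumps maximally at coordinates where two ordered copies agree preserves their order. So both chains are monotone, the auxiliary chain dominates the original one, and means increase to their stationary values from the empty state. This proves both bounds on $m(g)$.

Finally, apply Fact 2 to the auxiliary chain with buffers of size $n$, which is still monotone. Let $n\to\infty$ and then $t\to\infty$. As $I_y$ is decreasing, the covariance inequality follows. ∎

In the rest of Sections 4.1–4.3, $Q$ is the stationary auxiliary system.

**Lemma 4.3.** *If $G\,\mathbb EI\le1/4$ in every coordinate, then $m(g)\le8M+6\max_xG_{xx}$.*

*Proof.* By (2),
$$\mathcal D\langle Q,GQ\rangle\le-\tfrac2M\langle Q,U\rangle-\tfrac2p\langle Q,(\mathrm{Id}-\hat P)r\rangle+2\langle Q,GI\rangle+3\operatorname{tr}G.$$
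The left side has mean zero. The second term on the right is nonpositive by (3). Since $G$ has nonnegative entries, Lemma 4.2 gives $\mathbb E\langle Q,GI\rangle\le\langle\mathbb EQ,G\,\mathbb EI\rangle\le\mathbb E|Q|/4$. Also $Q_xU_x/M\ge Q_x/2-2M$, as one sees by treating $Q_x\ge2M$ and $Q_x<2M$ separately. Therefore $\frac14\mathbb E|Q|\le2MN+\frac32\operatorname{tr}G$. ∎

### 4.2 A bound on idleness

We compare the queues with the solution of a linear equation driven by the same noise, clipped separately at each scale.

**Lemma 4.4.** *Let $\Pi_j$ be finitely many symmetric matrices that commute with $L$, have entries in $[-1,1]$, and sum to $\mathrm{Id}$. Let $a_j\ge1$ satisfy $\sum_ja_j\le M/16$. Put*
$$s_j=\max_x(\Pi_j^2)_{xx},\qquad\nu_j=\max_x(G\Pi_j^2)_{xx},\qquad\mathcal E=\sum_j\frac{s_j}{a_j}\exp\Big(-\frac{a_j^2}{3M\nu_j+2a_j}\Big).$$
*Then $G\,\mathbb EI\le C\mathcal E/(p\varepsilon)$ in every coordinate. If $r=0$, then $G\,\mathbb EI\le C\mathcal E/\varepsilon$.*

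*Proof.* Let $\mathcal M$ be the martingale part of $Q$, and set
$$v_j(t)=\int_0^te^{-(t-t')A/M}\Pi_j\,d\mathcal M(t').$$
Then $\mathcal Dv_j=-Av_j/M$, and $v_{j,x}$ jumps by $\pm(\Pi_j)_{xy}$ when $Q_y$ jumps by $\pm1$. For fixed $t$, the variable $v_{j,x}(t)$ is the final value of a martingale with jumps at most $1$ and predictable quadratic variation at most $\frac32M\nu_j$. By Fact 3,
$$e_x:=\sum_j\frac{s_j}{a_j}\mathbf 1\{|v_{j,x}|>a_j\}\quad\text{satisfies}\quad\mathbb Ee_x\le2\mathcal E. \tag{4}$$

*The comparison process.* Fix an odd $C^2$ function $\chi$ with $0\le\chi'\le1$ that is the identity on $[-2,2]$ and constant on $[4,\infty)$. Define $\Theta\ge0$ by $\Theta''=|\chi''|$ and $\Theta(0)=\Theta'(0)=0$. Put $\chi_j=a_j\chi(\cdot/a_j)$ and $\Theta_j=a_j\Theta(\cdot/a_j)$, and let
$$B=\sum_j\chi_j(v_j),\qquad Y=Q-q_0-M/2-B.$$
Note that $|B_x|\le M/4$. Let $\eta$ be the even convex function with $\eta(0)=0$ and $\eta'(y)=\min\{4y/M,1\}$ for $y\ge0$.

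If $Q_x$ is in the window, then $Y_x=U_x-B_x$. If $Q_x$ is not in the interior of the window, then $Y_x$ and $U_x-B_x$ both have the sign of $U_x$ and modulus at least $M/4$. Consequently
$$\eta'(Y_x)=\eta'(U_x-B_x),\quad\eta'(Y_x)I_x=-I_x,\quad\eta'(Y_x)r_x=|r_x|,\quad\eta(U_x-B_x)\ge\tfrac M8|r_x|. \tag{5}$$

*Drifts.* For a differentiable function $F$ with $F(0)=0$ and a vector $f$, define
$$\begin{aligned}D_F(f)_x&=F'(f_x)(Af)_x-(AF(f))_x\\&=\lambda p\sum_yP_{xy}\big[F(f_y)-F(f_x)-F'(f_x)(f_y-f_x)\big]+2\varepsilon\big[f_xF'(f_x)-F(f_x)\big].\end{aligned}$$
This is linear in $F$ and nonnegative for convex $F$. Since $\Theta_j\pm\chi_j$ are convex, $|D_{\chi_j}|\le D_{\Theta_j}$.

For $F=\chi_j$ or $\Theta_j$, the second derivative vanishes on $[-2a_j,2a_j]$ and is bounded by $C/a_j$. The jumps of $v_{j,x}$ are at most $1\le a_j$. Taylor's formula therefore gives
$$\mathcal DF(v_{j,x})=-\tfrac1M(AF(v_j))_x-\tfrac1MD_F(v_j)_x+O\Big(\frac{s_j}{a_j}\mathbf 1\{|v_{j,x}|>a_j\}\Big). \tag{6}$$
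Together with (2), this yields
$$\mathcal DY_x=-\tfrac1M(A(U-B))_x-\lambda(Lr)_x+I_x+\tfrac1M\sum_jD_{\chi_j}(v_j)_x+O(e_x).$$

Because $\sum_j\Pi_j=\mathrm{Id}$, the jumps of $Y_x$ are those of $\sum_j(v_{j,x}-\chi_j(v_{j,x}))$. So when $Q_y$ jumps, the squared jump of $Y_x$ is at most
$$\Big(\sum_j|(\Pi_j)_{xy}|\mathbf 1\{|v_{j,x}|>a_j\}\Big)^2\le\frac M{16}\sum_j\frac{(\Pi_j)_{xy}^2}{a_j}\mathbf 1\{|v_{j,x}|>a_j\}.$$
Since $\eta'$ is $(4/M)$-Lipschitz, $\mathcal D\eta(Y_x)\le\eta'(Y_x)\mathcal DY_x+e_x$. By (5) and $|\eta'|\le1$ we have $\eta'(Y_x)(Lr)_x\ge(L|r|)_x$, where $|r|$ is the vector $(|r_x|)$. Using (5) again, and $D_\eta\ge0$, we obtain
$$\mathcal D\eta(Y_x)\le-\tfrac1M(A\eta(U-B))_x-\lambda(L|r|)_x-I_x+\tfrac1M\sum_jD_{\Theta_j}(v_j)_x+Ce_x.$$
Add (6) for each $F=\Theta_j$. The terms $D_{\Theta_j}$ cancel. With $W=\eta(U-B)+\sum_j\Theta_j(v_j)$, the result is
$$\mathcal D\Big[\eta(Y)+\sum_j\Theta_j(v_j)\Big]\le-AW/M-\lambda L|r|-I+Ce.$$

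*Averaging.* The bracket is nonnegative and integrable at time zero. Let a bar denote expectation followed by averaging over $[0,T]$. Average the last inequality and apply the nonnegative matrix $G$. By (4), (5) and $G\mathbf 1=\mathbf 1/(2\varepsilon)$,
$$G\,\mathbb EI+\tfrac18\overline{|r|}+\tfrac1p(\mathrm{Id}-\hat P)\overline{|r|}\le C\mathcal E/\varepsilon+o(1)\qquad(T\to\infty).$$
This proves the case $r=0$. In general, evaluating at a coordinate where $\overline{|r|}$ is largest gives $\max_x\overline{|r_x|}\le8C\mathcal E/\varepsilon+o(1)$. Substituting this into the same inequality proves the first claim. ∎

### 4.3 Choice of scales

*Proof of Proposition 4.1.* By Lemmas 4.3 and 4.4, it suffices to find, for $M\ge C_2M_0$, a decomposition with
$$\mathcal E\le C\varepsilon e^{-cM/M_0}\qquad\text{and}\qquad\sum_j\sqrt{\nu_j}\le C\sqrt{M_0}. \tag{7}$$
Indeed, the first bound gives $G\,\mathbb EI\le1/4$ in both cases (i) and (ii). The second gives $G_{xx}\le CM_0$ by the triangle inequality.

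*Arbitrary networks.* Let $\Pi_1$ have all entries $1/N$, let $\Pi_2=\mathrm{Id}-\Pi_1$, and take $a_1=a_2=M/32$. Then
$$s_1=1/N,\qquad\nu_1=1/(2N\varepsilon),\qquad s_2\le1,\qquad\nu_2\le2\Gamma/p.$$
The first term of $\mathcal E$ is at most $C\varepsilon e^{-cM/M_0}$. The second is at most
$$Cp\,e^{-cMp/\Gamma}\le Cp\,\delta^{cM/M_0}\le Cp\,\delta\,2^{-cM/(2M_0)},$$
provided $cC_2\ge2$. Since $p\delta=\varepsilon$, this proves (7).

*One-dimensional networks.* Let $J=\lceil\log_2\min\{\delta^{-1/2},N\}\rceil\ge1$. Then $M_0\asymp1/(\varepsilon2^J)$ and $2^J/p\le2M_0$. Take
$$\Pi_0=\mathrm{Id}-e^{-L},\qquad\Pi_j=e^{-4^{j-1}L}-e^{-4^jL}\quad(0<j<J),\qquad\Pi_J=e^{-4^{J-1}L}.$$
Fact 1 gives $s_j\le C2^{-j}$. The spectral theorem and the inequalities
$$(1-e^{-\xi})^2/\xi\le1,\qquad(e^{-u\xi}-e^{-4u\xi})^2/\xi\le3ue^{-2u\xi}$$
give $\nu_j\le C2^j/p$ for $j<J$. Also $\nu_J\le s_J/(2\varepsilon)$. Writing $i=J-j$, we conclude that $\nu_j\le C2^{-i}M_0$ for every $j$. This is enough for the second part of (7).

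Set $a_j=2^{-7-i/4}M$. Then $\sum_ja_j\le M/16$ and $a_j\ge2^{-8+i/2}M/M_0\ge1$. Moreover,
$$\frac{s_j}{a_j}\le C\varepsilon2^{5i/4},\qquad\frac{a_j^2}{3M\nu_j+2a_j}\ge c\,2^{i/2}\frac M{M_0}.$$
Summing over $i\ge0$ gives the first part of (7). ∎

Proposition 4.1(i), Lemma 4.2 and Lemma 3.1(c) prove the stability statement and all upper bounds in Theorems 2.1 and 2.3.

### 4.4 The parameter-free rule

*Proof of Theorem 2.2.* Put $F=f_d(\varepsilon)+1/(N\varepsilon)$, so that $c\le F\le C/\varepsilon$. By the lower bound in Theorem 2.1, proved independently in Section 5, it suffices to show $m(g_*)\le CF\log^3(2+F)$.

Let $M=2^i$ be the least power of two above $C_3F\log^3(2+F)$. The rule $g_*$ has an $(M,p)$-window with $q_0=M$ and $p=1/((i+1)(i+2))$. Suppose $\varepsilon\le p/2$. Then $M_0\le CF/p$, and so
$$M_0\log(2/p)\le CF(i+2)^3\le CF\log^3(C_3)\log^3(2+F).$$
For a large constant $C_3$ this is at most $M/C_2$, and Proposition 4.1(ii) applies. If instead $\varepsilon>p/2$, then $p\ge c/\log^2(2/\varepsilon)$ forces $\varepsilon\ge c'$. In that case $m(g_*)\le\lambda/\varepsilon\le C$. ∎

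## 5 Proofs of the lower bounds

Fix any strategy with shift rate at most $p$ and $m<\infty$, and assume $\delta\le1/2$. The function $t\mapsto\mathbb E|Q(t)|$ is nonnegative and Lipschitz, and its integral up to $T$ is $O(T)$. Hence $\mathbb E|Q(T)|=o(T)$. Summing (1) over the servers gives
$$\frac1{NT}\int_0^T\sum_x\mathbb EI_x(t)\,dt\longrightarrow\varepsilon. \tag{8}$$
In particular, $m\ge\lambda\ge1/2$.

### 5.1 Bounds for every network

**Lemma 5.1.** *We have $m\ge\lambda/(N\varepsilon)$ and $m\ge\log(1/\delta)/(8p)$.*

*Proof.* The total $|Q|$ dominates an M/M/1 queue with arrival rate $N\lambda$ and service rate $N$. This gives the first bound.

Let $\pi_T(n)$ be the average of $\mathbb P(Q_x(t)=n)$ over $x$ and $t\le T$. Every queue increases at rate at most $1+p$, and it makes no more downcrossings of a level than upcrossings. So $\pi_T(n+1)\le(1+p)\pi_T(n)$. By (8),
$$\limsup_T\sum_{i<n}\pi_T(i)\le\delta(e^{pn}-1)\le\tfrac12\qquad\text{for }n\le n_*:=\tfrac1p\log\big(1+\tfrac1{2\delta}\big).$$
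Thus $m\ge\frac12\max\{1,\lfloor n_*\rfloor\}\ge n_*/4\ge\log(1/\delta)/(8p)$. ∎

This completes Theorem 2.3, and Theorem 2.1 for $d\ge3$.

### 5.2 Dimensions one and two

**Proposition 5.2.** *Consider a $d$-dimensional network with $d\in\{1,2\}$. If the constant $c_0$ is small enough, then for every integer $J\ge0$ with $2^J\le c_0\min\{\delta^{-1/2},N^{1/d}\}$,*
$$pm\ge c\,\Sigma^2,\qquad\text{where }\Sigma=\sum_{j=0}^J2^{j(1-d/2)}.$$

We will test (1) against a random vector $\Phi(t)$ with three properties. It solves a heat equation up to a martingale. It is correlated with the service clocks at each of the $J+1$ scales. And it satisfies $L\Phi\ge-1$, so that on average a shift increases $\langle\Phi,Q\rangle$ by at most one, whatever information was used.

*Proof.* Put $b=m/p\ge1/2$. For space-time points $z=(t,x)$ and $z'=(t',x')$, let
$$\rho(z,z')=1+\operatorname{dist}(x,x')+\sqrt{|t-t'|/b}.$$
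This function satisfies the triangle inequality. None of the constants below changes when $c_0$ is decreased.

**Step 1: deterministic building blocks.** An *atom* of level $j\in\{0,\dots,J\}$ is a triple $\alpha=(j,n,a)$, where $n\in\mathbb Z_+$ and $a$ is a server. Write $\ell=2^j$, $t_\alpha=nb\ell^2$ and $z_\alpha=(t_\alpha,a)$. Define
$$\phi_\alpha(t,x)=\ell^{12}L^5h_u(x,a)\quad\text{with }u=\ell^2+(t-t_\alpha)_+/b,\qquad\psi_\alpha=L\phi_\alpha.$$
For $t>t_\alpha$ we have $\partial_t\phi_\alpha=-L\phi_\alpha/b$. For $t\ge t_\alpha$ we have $V(u)\ge\ell^d$ and $\sqrt u+\operatorname{dist}(x,a)\asymp\ell+\rho(z,z_\alpha)$. Lemma 3.1 therefore gives, for $t\ge t_\alpha$,
$$|\psi_\alpha(z)|\le C\ell^{-d}\Big(1+\frac{\rho(z,z_\alpha)}\ell\Big)^{-12},\qquad|\phi_\alpha(z)|\le C\ell^{2-d}\Big(1+\frac{\rho(z,z_\alpha)}\ell\Big)^{-10}, \tag{9}$$
and
$$\|\phi_\alpha(t,\cdot)\|_2^2\asymp\ell^{4-d}\qquad\text{for }t_\alpha\le t\le t_\alpha+b\ell^2. \tag{10}$$
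At all times, Lemma 3.1(a) with $R=6,7$ gives
$$|\psi_\alpha|\le C\ell^{-d},\qquad|\psi_\alpha(z)-\psi_\alpha(z')|\le C\ell^{-d}\big(\rho(z,z')/\ell\big)^\gamma\quad\text{if }\rho(z,z')\le\ell. \tag{11}$$
For $y\ge1$, at most $C\ell^dy^{d+2}$ atoms of level $j$ satisfy $\rho(z,z_\alpha)\le y\ell$. Since $d+2<5$,
$$\sum_{\alpha\text{ of level }j}\ell^{-d}\big(1+\rho(z,z_\alpha)/\ell\big)^{-5}\le C. \tag{12}$$

**Step 2: martingales that follow the service clocks.** Let $\kappa_j=(b\ell^{6-d})^{-1/2}$. For $t_\alpha\le t\le t_\alpha+b\ell^2$, set
$$Z_\alpha(t)=\kappa_j\sum_x\int_{(t_\alpha,t]}\phi_\alpha(t',x)\,\big(dS_x(t')-dt'\big).$$
By (10), its predictable quadratic variation grows at rate at most $C/(b\ell^2)$, and its jumps are at most $C/\ell$.

For each $0\le i\le2j$, divide $[t_\alpha,t_\alpha+b\ell^2]$ into intervals of length $b2^i$. Let $T_\alpha$ be the first time at which, in one of these intervals, $Z_\alpha$ differs from its value at the left endpoint by more than $\Lambda(2^i/\ell^2)^{1/4}$. If this never happens, put $T_\alpha=t_\alpha+b\ell^2$. By the moment bound in Fact 3, the probability that it happens is at most
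$$\sum_{i=0}^{2j}\frac{\ell^2}{2^i}\cdot C\Lambda^{-8}\Big(\frac{2^i}{\ell^2}\Big)^2\le\frac12$$
for a suitable constant $\Lambda$.

Let $\sigma_\alpha(t)=Z_\alpha(t\wedge T_\alpha)$ for $t\ge t_\alpha$, and $\sigma_\alpha(t)=0$ earlier. This is a martingale. Two times within distance $b2^i$ lie in the same or adjacent intervals of that length, and the jump at $T_\alpha$ is at most $C/\ell$. Hence, on every sample path,
$$|\sigma_\alpha|\le C,\qquad|\sigma_\alpha(t)-\sigma_\alpha(t')|\le C\big(\rho(z,z')/\ell\big)^{1/2}.$$

Put $F_\alpha(z)=\sigma_\alpha(t)\psi_\alpha(z)$ and $\beta=\gamma/2$. Then $F_\alpha$ satisfies the first bound in (9) for all $z$, and it satisfies (11). Taking the geometric mean of the two resulting bounds on its increments gives, for $\rho(z,z')\le\ell$,
$$|F_\alpha(z)-F_\alpha(z')|\le C\ell^{-d}\Big(\frac{\rho(z,z')}\ell\Big)^\beta\Big(1+\frac{\rho(z,z_\alpha)}\ell\Big)^{-6}. \tag{13}$$

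**Step 3: adding the scales while keeping positivity.** Let $\theta>0$ be a small constant. Start with $\omega_J\equiv1$, and for $j=J,\dots,0$ define
$$\omega_{j-1}=\omega_j+\theta H_j,\qquad H_j=\sum_{\alpha\text{ of level }j}w_\alpha F_\alpha,\qquad w_\alpha=\omega_j(z_\alpha).$$
Only finitely many terms are nonzero at any given time. We claim that $\theta$ can be chosen independently of $J$ so that, for $-1\le j\le J$ and all $z,z'$,
$$0<\omega_j\le2^{J-j},\qquad|\omega_j(z')-\omega_j(z)|\le\omega_j(z)\big(\rho(z,z')/2^j\big)^\beta. \tag{14}$$

This is clear for $j=J$. Assume it for some $j\ge0$. For each atom of level $j$ and each $z$, it gives $0<w_\alpha\le2\omega_j(z)(1+\rho(z,z_\alpha)/\ell)$. So (9), (12) and (13) yield
$$|H_j(z)|\le C_4\,\omega_j(z),\qquad|H_j(z')-H_j(z)|\le C_4\,\omega_j(z)\big(\rho(z,z')/\ell\big)^\beta,$$
the second bound at first for $\rho(z,z')\le\ell$. When $\rho(z,z')>\ell$, it follows from the first bound after tripling $C_4$, because then $\omega_j(z)+\omega_j(z')\le3\omega_j(z)(\rho(z,z')/\ell)^\beta$.

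Choose $\theta<1/C_4$ with $(1+C_4\theta)/(1-C_4\theta)\le2^\beta$. Then $(1-C_4\theta)\omega_j\le\omega_{j-1}\le2\omega_j$, and
$$|\omega_{j-1}(z')-\omega_{j-1}(z)|\le(1+C_4\theta)\,\omega_j(z)\Big(\frac{\rho(z,z')}{2^j}\Big)^\beta\le\omega_{j-1}(z)\Big(\frac{\rho(z,z')}{2^{j-1}}\Big)^\beta.$$
This proves (14).

The weight $w_\alpha$ is bounded and depends only on the clocks up to time $t_\alpha$. The process $\sigma_\alpha$ and the time $T_\alpha$ depend only on their later increments. Thus $\mathbb E[w_\alpha\sigma_\alpha(t)]=0$. It follows that $\mathbb E\omega_j(z)=1$ for all $j,z$, and so $\mathbb Ew_\alpha=1$.

**Step 4: testing the queue dynamics.** Define
$$\Phi(t)=\theta\sum_\alpha w_\alpha\sigma_\alpha(t)\phi_\alpha(t,\cdot).$$
By construction, and by (9), (12) and (14),
$$\mathcal D\Phi=-L\Phi/b,\qquad L\Phi=\omega_{-1}-1\ge-1,\qquad\langle\Phi,\mathbf 1\rangle=0,\qquad\|\Phi\|_\infty\le C\sum_{j=0}^J2^{J-j}4^j\le C4^J.$$
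The process $\Phi$ jumps only at rings of service clocks. When $S_x$ rings, $Q_x$ falls by $1-I_x$, the other queues are unchanged, and $\Phi_x$ rises by
$$\Xi_x(t)=\theta\sum_\alpha w_\alpha\kappa_j\,\phi_\alpha(t,x)^2\,\mathbf 1\{t_\alpha<t\le T_\alpha\}.$$
The product rule, (1) and the symmetry of $L$ give
$$\begin{aligned}\mathcal D\langle\Phi,Q\rangle&=-\langle L\Phi,\;Q/b+\lambda\mathbf p\rangle+\langle\Phi,I\rangle-\langle\Xi,\mathbf 1-I\rangle\\&\le\frac{|Q|}b+\sum_xp_x+\big(\|\Phi\|_\infty+\|\Xi\|_\infty\big)\sum_xI_x-\sum_x\Xi_x.\end{aligned} \tag{15}$$
Here we used $Q\ge0$ and $\mathbf p\ge0$.

At a given time and level, only one value of $n$ contributes to $\Xi$. Summing over $a$ by the symmetry of $h_u$ and (10), and using $\kappa_j\ell^{4-d}=\ell^{1-d/2}/\sqrt b$, we get
$$\|\Xi\|_\infty\le C2^J\Sigma/\sqrt b.$$

For a lower bound, recall that $T_\alpha=t_\alpha+b\ell^2$ with probability at least $1/2$, independently of $w_\alpha$, and that $\mathbb Ew_\alpha=1$. By (10), an atom with $t_\alpha+b\ell^2\le T$ therefore contributes at least $c\,b\ell^2\cdot\ell^{1-d/2}/\sqrt b$ to $\mathbb E\int_0^T\sum_x\Xi_x\,dt$. There are $N\lfloor T/(b\ell^2)\rfloor$ such atoms at level $j$. Hence
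$$\liminf_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\sum_x\Xi_x\,dt\ge c\,\Sigma/\sqrt b.$$

Integrate (15) over $[0,T]$, take expectations and divide by $NT$. The left side tends to zero, since $\Phi$ is bounded and $\mathbb E|Q(T)|=o(T)$. Using (8) and $m/b=p$, we obtain
$$c\,\frac\Sigma{\sqrt b}\le2p+C4^J\varepsilon+C2^J\varepsilon\,\frac\Sigma{\sqrt b}.$$
The hypothesis on $J$ gives $4^J\varepsilon\le p$ and $2^J\varepsilon\le c_0$. For small $c_0$ the last term is absorbed on the left. Thus $\Sigma\le Cp\sqrt b=C\sqrt{pm}$. ∎

*Proof of the lower bound in Theorem 2.1 for $d\le2$.* By Lemma 5.1 it remains to prove $pm\ge cf_d(\delta)$. If $\delta$ exceeds a fixed small constant, the second bound of that lemma suffices. If $N\le\delta^{-1/2}$, its first bound gives $pm\ge\lambda\delta^{-1/2}\ge cf_d(\delta)$.

In the remaining case, apply Proposition 5.2 with the largest $J$ such that $2^J\le c_0\delta^{-1/(2d)}$. For $d=1$ we get $\Sigma^2\ge2^J\ge c\delta^{-1/2}$. For $d=2$ we get $\Sigma=J+1\ge c\log(1/\delta)$. ∎

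## 6 Proof for uniformly distributed servers

*Proof of Theorem 2.4.* (i) Divide the cube into cells of side $1/n$, where $n=\lfloor N^{1/d}\rfloor$. Call a cell *closed* if it contains exactly $k+1$ servers, all within distance $1/(10n)$ of its centre. For large $N$, each cell is closed with probability at least $c_{d,k}$. Moving one server changes the number of closed cells by at most two. By the bounded differences inequality, at least $c'_{d,k}N$ cells are closed with probability tending to one.

The $k$ nearest neighbours of a server in a closed cell all lie in that cell. So the population of the cell dominates an M/M/1 queue with arrival rate $(k+1)\lambda$ and service rate $k+1$, whose stationary mean is $\lambda/\varepsilon$. Summing over closed cells proves (i).

(ii) By Theorem 2.3, it suffices to show that the kernel is irreducible and $\Gamma\le C$. We use a flow argument of the kind used for random geometric graphs in [2].

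Divide the cube into cells of side $1/n$, where $n=\lceil(N/(c_dk))^{1/d}\rceil$ and $c_d\le1$ is small. The mean number of servers in a cell is $\bar n\in[2^{-d}c_dk,\,c_dk]$. If $C_d$ is large, Chernoff's bound shows that, with probability tending to one, every cell contains between $\bar n/2$ and $2\bar n$ servers.

A ball of radius $\sqrt{d+3}/n$ meets a bounded number of cells. For small $c_d$ it therefore contains at most $k$ servers. So any two servers in the same cell, or in cells sharing a face, are joined with conductance $P_{xy}=1/k$. In particular, the kernel is irreducible.

For $d\ge2$, any two vertices of the grid $\{1,\dots,n\}^d$ are joined by a unit flow of energy at most $C\log(2n)$ [6]. Build a unit flow from server $x$ to server $y$ as follows. Spread the flow from $x$ evenly over its cell. Follow the grid flow, dividing it evenly among all pairs of servers across each face. Finally, collect it at $y$. The energy of this flow is at most
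$$Ck/\bar n+Ck\,\bar n^{-2}\log(2n)\le C.$$
By Thomson's principle, $\langle\mathbf 1_x-\mathbf 1_y,L^+(\mathbf 1_x-\mathbf 1_y)\rangle\le C$, where $L^+$ is the pseudoinverse of $L$. Averaging over $y$ and using convexity gives
$$\int_0^\infty\big(h_u(x,x)-1/N\big)\,du=L^+_{xx}\le C.$$
Hence $\Gamma\le C$ for every $\delta$. ∎

## 7 Conclusions and future work

For blind symmetric shifts on $d$-dimensional networks, we determined the order of the optimal mean queue length. It depends on the dimension, and observing more than the local queue does not change it. Several questions remain.

### 7.1 Other geometries

The function $f_d(\delta)$ has the order of the squared expected maximum of the Gaussian free field on a box of side $\delta^{-1/2}$. By [10], this is also the order of the cover time per vertex of that box. It would be interesting to know whether a similar relation holds on other networks. For uniformly distributed servers, Theorem 2.4 leaves open the range $1\ll k\ll\log N$.

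### 7.2 Directed shifts

Both proofs use the symmetry of $P$. One-way shifts on a ring lead to a transport equation in place of the heat equation, and the order $\varepsilon^{-1/2}$ need not persist. The directed $k$-NN kernel of [23] with growing $k$ is also open.

### 7.3 Travel and service times

The proof of Proposition 5.2 uses the cap $p$ only through the long-run average of $\sum_xp_x$ in (15). It therefore also bounds the mean queue length of any strategy under which at most a fraction $p$ of customers shift. This gives a trade-off between waiting and travelling in dimensions one and two. Positive travel times and non-exponential service times remain to be treated. So do exact constants, which are known in some models without geometry, such as balanced allocation with thinning [12] and, in a different direction, stability questions for coupled queues [7].
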